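\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hH}{\hat{\mathcal{H}}}
\newcommand{\hO}{\hat{\mathcal{O}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\tg}{\tilde{\bm{g}}}
\newcommand{\ols}{\mathrm{ols}}
\newcommand{\tls}{\mathrm{tls}}
\newcommand{\wls}{\mathrm{wls}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AsN}{\mathrm{As}\mathcal{N}}

\begin{document}

\title{One Equation, Three Estimators: A Short Proof of the Asymptotics of Least-Squares Realization}
\author{Claude}
\date{Autonomous unpublished manuscript}
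\maketitle

\begin{abstract}
The characteristic polynomial of a stable, minimal, single-input single-output system of known order can be estimated from noisy Markov parameters by ordinary, total or weighted least-squares. The main statistical theorem of He, Xu, Ju, Rojas and Hjalmarsson states that the three estimates are asymptotically normal, that the first two share one covariance, and that the third has the smallest. We give a short, self-contained proof. All three estimates solve one instrumental-variable equation, so a single error identity covers them, uniformly in the number $n$ of Markov parameters. We assume that the Markov parameter estimates, computed from $N$ samples, are asymptotically normal with a covariance that is uniformly bounded above and below. These bounds are implicit in the original statement, and we show that neither can be omitted. The proof needs only $n^2/N\to0$, in place of $n^{4+\delta}/N\to0$. The same identity carries strong consistency over from the Markov parameters to the three estimates.
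\end{abstract}

\section{Introduction}\label{S1}

Let a single-input single-output system of known order $n_x$ be described by
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k .
\end{equation}

\begin{assumption}[System]\label{Asys}
The realization $(A,B,C)$ is minimal, and $\rho(A)<1$.
\end{assumption}

The Markov parameters of \eqref{sys} are $g_i=CA^iB$. For some $n\ge 2n_x+1$, we are given an estimate $\hat{\bm g}_n$ of the row $\bm g_n=[g_0\ \cdots\ g_{n-1}]$, and we wish to recover $A$ up to similarity. Put $p=n-n_x-1$ and form the Hankel matrix
\begin{equation}
\cH=\begin{bmatrix}
g_0&g_1&\cdots&g_p\\
\vdots&\vdots&&\vdots\\
g_{n_x}&g_{n_x+1}&\cdots&g_{n-1}
\end{bmatrix}
=\begin{bmatrix}\cH^+\\ \cH^-\end{bmatrix},
\end{equation}
where $\cH^-$ is the last row. Let $\chi(z)=z^{n_x}+a_1z^{n_x-1}+\dots+a_{n_x}$ be the characteristic polynomial of $A$, and let $\ba=[a_{n_x}\ \cdots\ a_1]$. Since $\chi(A)=0$,
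\begin{equation}\label{CH}
[\ba\ \ 1]\,\cH=0 .
\end{equation}
Let $\hH$ be the Hankel matrix of $\hat{\bm g}_n$, with singular value decomposition (SVD) $\hH=\sum_{i=1}^{n_x+1}\hat\sigma_i\hat u_i\hat v_i^\top$ in decreasing order. We abbreviate the last singular triple to $(\hat\sigma,\hat u,\hat v)$. He, Xu, Ju, Rojas and Hjalmarsson \cite{He25} study three estimates of $\ba$.

\textbf{Ordinary Least-Squares (OLS)}: The null-space-based method uses
\begin{equation}\label{ols}
\hat\ba_{\ols}=-\hH^-(\hH^+)^\top\big(\hH^+(\hH^+)^\top\big)^{-1}.
\end{equation}

\textbf{Total Least-Squares (TLS)}: The range-space-based method of Kung \cite{Kung} amounts to
\begin{equation}\label{tls}
\hat\ba_{\tls}=-\hH^-(\hH^+)^\top\big(\hH^+(\hH^+)^\top-\hat\sigma^2I\big)^{-1}.
\end{equation}

\textbf{Weighted Least-Squares (WLS)}: With the weighting $\hat W$ specified in Section~\ref{S4},
\begin{equation}\label{wls}
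\hat\ba_{\wls}=-\hH^-\hat W(\hH^+)^\top\big(\hH^+\hat W(\hH^+)^\top\big)^{-1}.
\end{equation}

An estimate is set to zero if an inverse in its definition does not exist.

The main statistical result of \cite{He25} is its Theorem 5.2. It says that the three estimates are asymptotically normal, that OLS and TLS have the same covariance, and that the covariance of WLS is no larger. For fixed $n$, normality would follow from the delta method. However, $n$ grows with the sample size $N$, and the Hankel matrix, the weighting and the noise vector grow with it. This leads to two questions:

(1) Can one argument handle all three estimates, whatever the value of $n$?

(2) Is it enough to know the limit law of $\hat{\bm g}_n$, without knowing how $\hat{\bm g}_n$ was computed?

We answer both affirmatively when the covariance of that law is uniformly bounded above and below.

\subsection{Contribution}

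(1) We write \eqref{ols}--\eqref{wls} as one instrumental-variable (IV) equation. Solving it shows that each estimation error is linear in $\hat{\bm g}_n-\bm g_n$, up to a quadratic remainder whose constant does not depend on $n$. This step is deterministic and uses no perturbation theory for singular vectors.

(2) We show that the remainder is negligible when $n^2/N\to0$. Only the assumed limit law is used, so no moment bounds or almost-sure rates are required. Together with (1), this proves \cite[Th.~5.2]{He25} under a weaker growth condition. We also prove the other two theorems of \cite{He25}, on consistency and on the equivalence of Kung's method and TLS.

(3) We make explicit two points that \cite{He25} leaves implicit: the meaning of asymptotic normality in growing dimension (Definition~\ref{Dan}), and the uniform bounds on the covariance (Assumption~\ref{Acov}). Examples show that the theorem is false if either bound is omitted.

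\subsection{Related Work}

The proof in \cite{He25} has separate parts. For OLS and WLS, it refers to the analysis of weighted null-space fitting by Galrinho, Rojas and Hjalmarsson \cite{Gal19a}. There, the random factors in the error are replaced by deterministic ones in turn, using results of Ljung and Wahlberg \cite{LW} on high-order ARX estimates. That analysis inverts a square Toeplitz factor, whereas the factor in the present problem is rectangular. A rectangular factor is treated in \cite{Gal19b}, and state-space models are treated in \cite{He24}. These works also analyze the first-stage estimate and the efficiency relative to prediction error methods, which are outside both the theorem and this paper. For TLS, \cite{He25} adds a perturbation bound for pseudo-inverses \cite{Wedin} and a limit theorem for the SVD of a random matrix of fixed size \cite{Bura}. Our proof uses none of these results.

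The ideas that we do use have a history. The first-order agreement of least-squares and TLS goes back at least to Stewart \cite{Stewart}. Stoica and Viberg \cite{SV} proved the asymptotic equivalence of their weighted versions in fixed dimension. The IV error formula is classical \cite{SS}. Reading a likelihood-type estimate as an IV estimate, with fitted regressors as instruments, is familiar in econometrics \cite{Hausman}, and TLS and IV methods are compared in \cite{VHV}. The Toeplitz form of the residual and the optimal weighting are taken from \cite{He25,Gal19a}. Averaging a characteristic function over a Gaussian vector is the standard device behind the Minlos--Sazonov theorem, and our covariance comparison is the Gauss--Markov argument. What we add is the combination of these ideas into a proof that is uniform in $n$.

\subsection{Structure}

Section~\ref{S2} states the IV lemma. Section~\ref{S3} applies it to OLS and TLS, and Section~\ref{S4} applies it to WLS. Section~\ref{S5} contains the statistical theorems, and Section~\ref{S6} concludes. The proofs are in Appendices~\ref{PL}--\ref{PT}. Appendix~\ref{PX} discusses the hypotheses and is not needed for the proofs.

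\subsection{Notations}

(1) The symbol $\norm{\cdot}$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, $(\cdot)^\dagger$ is the pseudo-inverse, and $\succcurlyeq$ is the semidefinite order. We write w.p.1 for ``with probability one''.

(2) We set $\tg=\hat{\bm g}_n-\bm g_n$ and $\eps=\norm{\tg}$.

(3) The relation $X=O(\eps^k)$ is deterministic. It means that $X$ is defined and $\norm X\le K\eps^k$ whenever $\eps\le\eps_0$. The constants $K,\eps_0>0$ depend only on $(A,B,C)$ and, where the weighting is involved, on the constants in Assumption~\ref{Acov}. \emph{They never depend on $n$.}

\section{Preliminaries on Instrumental Variables}\label{S2}

\subsection{Elementary Bounds}

For a row $\bal\in\mathbb R^{1\times n_x}$, let $\cT(\bal)\in\mathbb R^{n\times(p+1)}$ be the Toeplitz matrix whose columns are the successive downward shifts of $[\bal\ \ 1\ \ 0\ \cdots\ 0]^\top$. Write $\cT=\cT(\ba)$. By \eqref{CH} and the Hankel structure,
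\begin{equation}\label{res}
[\ba\ \ 1]\,\hH=[\ba\ \ 1](\hH-\cH)=\tg\,\cT .
\end{equation}
Under Assumption~\ref{Asys}, we have the following four facts.

(a) $\cH=O(1)$ and $\hH=\cH+O(\eps)$. Indeed, the $n_x+1$ rows of $\cH$ are segments of the square-summable sequence $(g_i)$, and those of $\hH-\cH$ are segments of $\tg$.

(b) $\cH^+(\cH^+)^\top\succcurlyeq cI$, with $c>0$ independent of $n$. Indeed, the first $n_x$ columns of $\cH^+$ form the product of the observability and controllability matrices, which is a fixed invertible matrix.

(c) $\cT=O(1)$ and $\norm{\cT(\bal)-\cT}\le\sqrt{n_x}\norm{\bal-\ba}$. Indeed, $\cT(\bal)$ is a linear combination of shift matrices of norm one, with the entries of $[\bal\ \ 1]$ as coefficients.

(d) If $X^{-1}=O(1)$ and $\hat X=X+O(\eps)$, then $\hat X^{-1}=X^{-1}+O(\eps)$. Indeed, for small $\eps$ we have $\norm{\hat Xx}\ge\norm x/(2\norm{X^{-1}})$ for all $x$, and $\hat X^{-1}-X^{-1}=\hat X^{-1}(X-\hat X)X^{-1}$.

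\subsection{The Instrumental-Variable Equation}

Given an instrument $Z\in\mathbb R^{(p+1)\times n_x}$, consider the following equation in $\hat\ba$:
\begin{equation}\label{IV}
[\hat\ba\ \ 1]\,\hH Z=0 .
\end{equation}
The instrument may depend on the noise in any way. For $M\succ0$, define
\begin{equation}
L_M=M(\cH^+)^\top\big(\cH^+M(\cH^+)^\top\big)^{-1}.
\end{equation}
Note that $\cH^+L_M=I$ and $L_I=(\cH^+)^\dagger$.

\begin{lemma}\label{Liv}
Let Assumption~\ref{Asys} hold, and let $M\succ0$ satisfy $M=O(1)$ and $M^{-1}=O(1)$. Then $L_M=O(1)$. If $\hat\ba$ solves \eqref{IV} with $Z=M(\cH^+)^\top+O(\eps)$, then
\begin{equation}
\hat\ba-\ba=-\tg\,\cT L_M+O(\eps^2).
\end{equation}
In particular, $\hat\ba-\ba=O(\eps)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{PL}.
\end{proof}

It remains to find an instrument for each method.

\section{Instrumental-Variable Analysis of Realization Algorithms}\label{S3}

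\subsection{Null-Space-Based Realization is an IV Solution}

By (a), (b) and (d), the inverse in \eqref{ols} exists for small $\eps$. Then \eqref{ols} is \eqref{IV} with $Z=(\hH^+)^\top=(\cH^+)^\top+O(\eps)$. Lemma~\ref{Liv} gives
\begin{equation}\label{Eols}
\hat\ba_{\ols}-\ba=-\tg\,\cT L_I+O(\eps^2).
\end{equation}

\subsection{Range-Space-Based Realization is an IV Solution}\label{S3b}

We first recall the singular-vector form of TLS \cite{GVL}. Suppose that the inverse in \eqref{tls} exists, and consider the first $n_x$ columns of the equation $u^\top(\hH\hH^\top-\hat\sigma^2I)=0$. They force $u^\top$ to equal its last entry times $[\hat\ba_{\tls}\ \ 1]$. Hence $\hat\sigma^2$ is a simple eigenvalue of $\hH\hH^\top$, and
\begin{equation}\label{null}
[\hat\ba_{\tls}\ \ 1]\ \text{ is a multiple of }\ \hat u^\top .
\end{equation}

Since $\norm{[\ba\ \ 1]}\ge1$, identity \eqref{res} gives
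\[
\hat\sigma=\min_{\norm u=1}\norm{u^\top\hH}\le\norm{\tg\,\cT}=O(\eps).
\]
So, by (a), (b) and (d), the inverse in \eqref{tls} does exist for small $\eps$. Let $Z^\top$ consist of the first $n_x$ rows of the truncated SVD $\hH-\hat\sigma\hat u\hat v^\top$. Then $Z=(\cH^+)^\top+O(\eps)$ and $Z^\top\hat v=0$. Therefore
\[
\hat u^\top\hH Z=\hat\sigma\,\hat v^\top Z=0,
\]
which is \eqref{IV} by \eqref{null}. Lemma~\ref{Liv} gives
\begin{equation}\label{Etls}
\hat\ba_{\tls}-\ba=-\tg\,\cT L_I+O(\eps^2).
\end{equation}
Thus the SVD changes only the instrument, and only by $O(\eps)$. This is why OLS and TLS have the same limit law.

For completeness, we include the link with Kung's algorithm. Let $\hO=[\hat\sigma_1^{1/2}\hat u_1\ \cdots\ \hat\sigma_{n_x}^{1/2}\hat u_{n_x}]$, and let $\hO^+$ and $\hO^{\uparrow}$ consist of its first and last $n_x$ rows, respectively. Kung's estimate is $\hat A_R=(\hO^+)^\dagger\hO^{\uparrow}$. Let $\hat A_{\tls}$ be the observer canonical form built from $\hat\ba_{\tls}=[\hat a_{n_x}\ \cdots\ \hat a_1]$. It has first column $-[\hat a_1\ \cdots\ \hat a_{n_x}]^\top$, ones on the superdiagonal, and zeros elsewhere.

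\begin{theorem}[{\cite[Th.~3.1]{He25}}]\label{Tsim}
Whenever the inverse in \eqref{tls} exists, $\hat A_R$ is similar to $\hat A_{\tls}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{PS}.
\end{proof}

\section{Optimal Realization}\label{S4}

\subsection{The Weighting}

Let $P_g\in\mathbb R^{n\times n}$ be a deterministic symmetric matrix. In Section~\ref{S5} it will be the asymptotic covariance of $\sqrt N\tg$.

\begin{assumption}[Covariance]\label{Acov}
There are constants $c_1,c_2>0$, independent of $n$ and $N$, such that $c_1I\preccurlyeq P_g\preccurlyeq c_2I$.
\end{assumption}

\begin{remark}
This assumption is automatic for a fixed matrix $P_g\succ0$. It is not listed in \cite{He25}, whose proof defers to the setting of \cite{Gal19a}, where bounded and coercive signal spectra play this role. Appendix~\ref{PX} shows that the theorem fails without the upper bound, and also without the lower bound.
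\end{remark}

Define
\begin{equation}
W(\bal)=\big(\cT(\bal)^\top P_g\cT(\bal)\big)^{-1},\qquad W=W(\ba).
\end{equation}
In \eqref{wls} we take $\hat W=W(\bal)$, where $\bal$ is any one of $\ba$, $\hat\ba_{\ols}$ and $\hat\ba_{\tls}$. This covers the ideal estimate and both two-step estimates of \cite{He25}.

\subsection{Optimal Realization is an IV Solution}

Identify a vector with the polynomial that has its entries as coefficients. Then $\cT$ is multiplication by $\chi$. On the unit circle, each linear factor of $\chi$ has modulus at least $1-\rho(A)$. Parseval's identity therefore gives
\[
\norm{\cT x}\ge(1-\rho(A))^{n_x}\norm x .
\]
With Assumption~\ref{Acov} and (c), this shows that $W=O(1)$ and $W^{-1}=O(1)$.

Each of the three choices of $\bal$ satisfies $\bal-\ba=O(\eps)$, by Section~\ref{S3}. Hence $\hat W=W+O(\eps)$, by (c) and (d). As before, the inverse in \eqref{wls} exists for small $\eps$, and \eqref{wls} is \eqref{IV} with $Z=\hat W(\hH^+)^\top=W(\cH^+)^\top+O(\eps)$. Lemma~\ref{Liv} gives
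\begin{equation}\label{Ewls}
\hat\ba_{\wls}-\ba=-\tg\,\cT L_W+O(\eps^2).
\end{equation}
Since only $\bal-\ba=O(\eps)$ was used, \eqref{Ewls} also holds after any fixed number of reweighting steps.

\section{Statistical Analysis}\label{S5}

Now let $\hat{\bm g}_n$ be computed from $N$ samples, where $n=n(N)\ge2n_x+1$ is deterministic. All limits are taken as $N\to\infty$. Since the length of $\tg$ may grow, asymptotic normality is expressed through linear functionals.

\begin{definition}\label{Dan}
For random rows $x_N$ and deterministic matrices $P_N\succcurlyeq0$, we write $x_N\sim\AsN(0,P_N)$ if
\[
\E\,e^{\mathrm ix_Nv_N}-e^{-v_N^\top P_Nv_N/2}\to0
\]
for every deterministic sequence of real columns $v_N$ with $\sup_N\norm{v_N}<\infty$.
\end{definition}

\begin{assumption}\label{Arate}
$n^2/N\to0$.
\end{assumption}

\begin{assumption}\label{Acons}
$\norm{\tg}\to0$ w.p.1.
\end{assumption}

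\begin{assumption}\label{Anorm}
$\sqrt N\,\tg\sim\AsN(0,P_g)$.
\end{assumption}

\begin{remark}
If the length of $x_N$ is fixed and $P_N\to P$, Definition~\ref{Dan} is convergence in distribution to $\mathcal N(0,P)$, by L\'evy's continuity theorem. If $P_N$ is uniformly bounded above and below, it says that every standardized linear functional of $x_N$ tends in distribution to $\mathcal N(0,1)$. This is the usual form of limit theorems for models of growing order \cite{LR,LW}.
\end{remark}

\begin{remark}
Assumptions~\ref{Acons} and \ref{Anorm} are those of \cite{He25}. Assumption~\ref{Arate} is weaker than its counterpart there, which requires $n\to\infty$, $n^{4+\delta}/N\to0$ for some $\delta>0$, and $\sqrt N\sum_{k\ge n}|g_k|\to0$. We need no condition on the tail because \eqref{CH} is exact for every $n$.
\end{remark}

\subsection{Consistency}

\begin{theorem}[{cf.\ \cite[Th.~5.1]{He25}}]\label{Tcons}
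Under Assumptions~\ref{Asys} and \ref{Acons}, $\hat\ba_{\ols}\to\ba$ and $\hat\ba_{\tls}\to\ba$ w.p.1. If Assumption~\ref{Acov} also holds, then $\hat\ba_{\wls}\to\ba$ w.p.1.
\end{theorem}
\begin{proof}
Each error is $O(\eps)$, by \eqref{Eols}, \eqref{Etls} and \eqref{Ewls}.
\end{proof}

\subsection{Asymptotic Normality}

The next lemma removes the quadratic remainder.

\begin{lemma}\label{Lrem}
Under Assumptions~\ref{Arate} and \ref{Anorm}, and if $P_g\preccurlyeq c_2I$, we have $\sqrt N\eps^2\to0$ in probability.
\end{lemma}
\begin{proof}
See Appendix~\ref{PT}.
\end{proof}

\begin{theorem}[{cf.\ \cite[Th.~5.2]{He25}}]\label{Tmain}
Under Assumptions~\ref{Asys}, \ref{Acov}, \ref{Arate} and \ref{Anorm},
\begin{equation}\label{clt}
\sqrt N(\hat\ba_m-\ba)\sim\AsN(0,P_{a,m}),\quad m\in\{\ols,\tls,\wls\},
\end{equation}
where\footnote{In the corresponding display of \cite{He25}, the transpose is on the other pseudo-inverse. The dimensions require the order given here.}
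\begin{subequations}\label{cov}
\begin{align}
P_{a,\ols}=P_{a,\tls}&=\big((\cH^+)^\dagger\big)^\top W^{-1}(\cH^+)^\dagger,\label{cova}\\
P_{a,\wls}&=\big(\cH^+W(\cH^+)^\top\big)^{-1}.\label{covb}
\end{align}
\end{subequations}
Furthermore, $\sqrt N(\hat\ba_{\tls}-\hat\ba_{\ols})\to0$ in probability, and for every $N$,
\begin{equation}\label{order}
P_{a,\ols}=P_{a,\tls}\succcurlyeq P_{a,\wls}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{PT}.
\end{proof}

\begin{remark}
As in \cite{He25}, the matrices \eqref{cov} depend on $n$. Their inverses are bounded, by \eqref{covb} and \eqref{order}. So \eqref{clt} implies that $\sqrt N(\hat\ba_m-\ba)P_{a,m}^{-1/2}$ tends in distribution to $\mathcal N(0,I)$. If $P_{a,m}$ converges, then $\sqrt N(\hat\ba_m-\ba)$ tends in distribution to $\mathcal N(0,\lim P_{a,m})$. Appendix~\ref{PX} gives a sufficient condition for this. The lower bound on $P_g$ is needed only for WLS, provided that $W^{-1}$ in \eqref{cova} is read as $\cT^\top P_g\cT$.
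\end{remark}

\section{Conclusion}\label{S6}

The OLS, TLS and WLS realization methods solve the same equation with different instruments. To first order, the error depends only on the noise-free value of the instrument. This value is the same for OLS and TLS, and for WLS it is the Gauss--Markov choice. For stable, minimal, single-input single-output systems and a covariance that is uniformly bounded above and below, this observation yields the limit theorem of \cite{He25} whenever $n^2/N\to0$. Like the theorems of \cite{He25}, our results concern the Hankel matrix with $n_x+1$ rows. They do not rank OLS and TLS for finite samples.

\appendices

\section{Proof of Lemma \ref{Liv}}\label{PL}

By (b), $\cH^+M(\cH^+)^\top\succcurlyeq c\norm{M^{-1}}^{-1}I$. So its inverse is $O(1)$, and $L_M=O(1)$. By \eqref{res}, equation \eqref{IV} reads
\[
(\hat\ba-\ba)\,\hH^+Z=-\tg\,\cT Z .
\]
Since $\hH^+Z=\cH^+M(\cH^+)^\top+O(\eps)$, fact (d) gives
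\[
\hat\ba-\ba=-\tg\,\cT Z(\hH^+Z)^{-1}=-\tg\,\cT\big(L_M+O(\eps)\big).
\]
The claim follows because $\tg\,\cT=O(\eps)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{Tsim}}\label{PS}

As in \cite{He25}, we use the orthogonality of the singular vectors. By Section~\ref{S3b}, $\hat\sigma_{n_x}>\hat\sigma\ge0$, so $\hO$ has rank $n_x$. By \eqref{null}, $[\hat\ba_{\tls}\ \ 1]\hO=0$, so the last row of $\hO$ is $-\hat\ba_{\tls}\hO^+$. Hence $\hO^+$ is invertible, and
\[
\hO^{\uparrow}=F\hO^+,\qquad
F=\begin{bmatrix}0\quad I_{n_x-1}\\ -\hat\ba_{\tls}\end{bmatrix}.
\]
Thus $\hat A_R=(\hO^+)^{-1}F\hO^+$. Also $\hat A_{\tls}=JF^\top J$, where $J=J^{-1}$ reverses the order of the coordinates. Since every square matrix is similar to its transpose, the claim follows. \hfill$\blacksquare$

\section{Statistical Analysis}\label{PT}

\subsection{Proof of Lemma \ref{Lrem}}

Let $\xi_1,\xi_2,\dots$ be independent $\mathcal N(0,1)$ variables, independent of the data, and put $v_N=N^{-1/4}[\xi_1\ \cdots\ \xi_n]^\top$. Given the data, $\sqrt N\tg v_N$ is centered Gaussian with variance $\sqrt N\eps^2$. Therefore
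\begin{equation}\label{avg}
\E\,e^{-\sqrt N\eps^2/2}=\E\,e^{\mathrm i\sqrt N\tg v_N}.
\end{equation}
Now condition on $(\xi_j)$ instead. By the strong law of large numbers and Assumption~\ref{Arate},
\[
\norm{v_N}^2\le\frac n{\sqrt N}\,\sup_{k\ge1}\frac1k\sum_{j=1}^k\xi_j^2\to0\quad\text{w.p.1}.
\]
For each such realization of $(\xi_j)$, we have $v_N^\top P_gv_N\to0$. So the conditional expectation of $e^{\mathrm i\sqrt N\tg v_N}$ tends to one, by Assumption~\ref{Anorm}. By dominated convergence, \eqref{avg} tends to one. The nonnegative variable $1-e^{-\sqrt N\eps^2/2}$ thus tends to zero in mean, and so $\sqrt N\eps^2\to0$ in probability. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{Tmain}}

Let $L=L_I$ for OLS and TLS, and $L=L_W$ for WLS. By Lemma~\ref{Lrem}, $\eps\le\eps_0$ with probability tending to one, and \eqref{Eols}, \eqref{Etls} and \eqref{Ewls} give
\[
\sqrt N(\hat\ba_m-\ba)=-\sqrt N\tg\,\cT L+r_N,
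\]
where $r_N\to0$ in probability. In particular, $\sqrt N(\hat\ba_{\tls}-\hat\ba_{\ols})\to0$ in probability.

Let $w_N\in\mathbb R^{n_x}$ be bounded and deterministic. Dropping $r_N$ changes the characteristic function at $w_N$ by at most $\E\min(2,|r_Nw_N|)$, which tends to zero. The sequence $v_N=-\cT Lw_N$ is bounded and deterministic, so Assumption~\ref{Anorm} applies to it. This proves \eqref{clt} with covariance
\[
L^\top\cT^\top P_g\cT L=L^\top W^{-1}L .
\]
For $L=L_I$, this is \eqref{cova}. With $P_{a,\wls}$ as in \eqref{covb}, we have $W^{-1}L_W=(\cH^+)^\top P_{a,\wls}$. Since $\cH^+L_W=\cH^+L_I=I$, it follows that
\[
L_W^\top W^{-1}L_W=L_I^\top W^{-1}L_W=P_{a,\wls}.
\]
This identifies the covariance of WLS, and it also gives
\[
P_{a,\ols}-P_{a,\wls}=(L_I-L_W)^\top W^{-1}(L_I-L_W)\succcurlyeq0 ,
\]
which is \eqref{order}. \hfill$\blacksquare$

\section{On the Hypotheses}\label{PX}

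\subsection{Neither Bound on $P_g$ Can Be Omitted}

Take $n_x=1$, $A=0$, $B=C=1$ and $n=\lceil\log_2N\rceil$, with $N\ge8$. Then $\bm g_n=[1\ 0\ \cdots\ 0]$ and $\ba=0$. Let
\[
\hat g_j=g_j+\sqrt{s_j/N}\,\xi_j ,
\]
where the $\xi_j$ are independent $\mathcal N(0,1)$ variables and $(s_j)$ is a fixed positive sequence with $s_1=1$. Then $\sqrt N\tg$ is exactly Gaussian, with $P_g=\mathrm{diag}(s_0,\dots,s_{n-1})$, and all the covariances in \eqref{cov} equal one.

In both examples below, $\max_{j<n}s_j\le N^{3/4}$. Hence $\eps^2\le N^{-1/4}\sum_{j<n}\xi_j^2\to0$ w.p.1, and all the assumptions listed in \cite{He25} hold. With $\hat W=W$ and sums over $0\le j\le n-2$,
\[
\hat\ba_{\ols}=-\frac{\sum\hat g_j\hat g_{j+1}}{\sum\hat g_j^2},\qquad
\hat\ba_{\wls}=-\frac{\sum\hat g_j\hat g_{j+1}/s_{j+1}}{\sum\hat g_j^2/s_{j+1}} .
\]

\textbf{No upper bound}: Let $s_j=2^{3(j-1)/4}$. The denominator of $\hat\ba_{\ols}$ tends to one. Given $\xi_0,\dots,\xi_{n-2}$, the numerator times $\sqrt N$ is Gaussian with standard deviation $\sqrt{s_{n-2}s_{n-1}/N}\,|\xi_{n-2}|$. This is at least a constant times $N^{1/4}|\xi_{n-2}|$. Hence $\sqrt N|\hat\ba_{\ols}|\to\infty$ in probability.

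\textbf{No lower bound}: Let $s_j=2^{-j(j-1)}$, so that $s_j/s_{j+1}=4^j$. The numerator of $\hat\ba_{\wls}$ is $\xi_1/\sqrt N+N^{-1}\sum2^j\xi_j\xi_{j+1}$, whose mean absolute value is at most two. The denominator is at least $4^{n-2}\xi_{n-2}^2/N\ge N\xi_{n-2}^2/16$. Hence $\sqrt N\hat\ba_{\wls}\to0$ in probability.

In neither case is the limit law $\mathcal N(0,1)$.

\subsection{Convergence of the Covariances}

Let Assumptions~\ref{Asys} and \ref{Acov} hold, let $n\to\infty$, and pad matrices with zeros so that they act on $\ell^2$. Suppose that $P_g$ converges strongly, as it does when it is the leading block of a fixed bounded operator. Then the matrices \eqref{cov} converge.

Indeed, $\cT$ and $\cT^\top$ are uniformly bounded and converge strongly. So $R_N=\cT^\top P_g\cT$ converges strongly to an operator $R\succcurlyeq c_1(1-\rho(A))^{2n_x}I$. Let $\Pi$ be the projection onto the first $p+1$ coordinates. For $x\in\ell^2$ and $y=R^{-1}x$,
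\[
Wx-\Pi y=W(R-R_N)y\to0 .
\]
Thus $W\to R^{-1}$ strongly. Since the rows of $\cH^+$ converge in $\ell^2$, the matrices $\cH^+(\cH^+)^\top$, $\cH^+R_N(\cH^+)^\top$ and $\cH^+W(\cH^+)^\top$ converge. Their limits are positive definite by (b), and the claim follows.

\end{document}
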